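\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbf C}
\newcommand{\ind}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{Optimal rates of weighted pairwise likelihood estimators for Brown--Resnick random fields over a fixed domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-stable random fields are commonly fitted by weighted pairwise likelihood. We show that the weights determine the rate of convergence when one realization is observed on a fixed domain. We consider a planar Brown--Resnick field generated by an isotropic fractional Brownian field with known smoothness $\alpha\in(0,1)$, and estimate its scale from the points of a Poisson process with intensity $N$. Chenavier and Robert obtained the rate $N^{\alpha/4}$ by keeping the Delaunay edges. We prove that the best rate over all non-negative weights chosen from the sites is $N^{\alpha/(2+\alpha)}$. More generally, let the weights change sign at most $m$ times as the distance increases, with $\sum|w_e|/\sum w_e$ bounded. The smallest root mean squared error then has exact order $N^{-\beta_m}$, where
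\[
\beta_m=\min\Big\{\frac12,\ \frac{(m+1)\alpha}{2+(m+1)\alpha}\Big\}.
\]
In this class the rate $\sqrt N$ is thus attainable if and only if $(m+1)\alpha\ge2$. When the inequality is strict, explicit weights give a Gaussian limit with computable variance. The lower bound comes from a non-asymptotic inequality valid for every configuration of sites. We also give bounds for the smoothness parameter when the scale is known.
\end{abstract}

\noindent\textit{AMS (2020):} 62G32, 62M30, 62F12, 60G60.

\section{Introduction}

The joint densities of a max-stable random field can be evaluated only at a small number of sites. Dependence parameters are therefore usually estimated by maximizing a weighted sum of bivariate log-densities. With fixed sites and many independent replications, the weights affect the asymptotic variance but not the rate.

Chenavier and Robert \cite{CR} studied the opposite situation, in which one realization of a Brown--Resnick field is observed at about $N$ Poisson sites in a fixed window. They give weight one to the Delaunay edges and weight zero to all other pairs. For smoothness $\alpha\in(0,1)$, their scale estimator converges at the slow rate $N^{\alpha/4}$ and has a non-Gaussian limit. Delaunay triples give the same rate. They ask whether cancelling the leading error term could produce a faster estimator with a Gaussian limit.

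In this paper, we determine how far this rate can be improved by changing the weights. Non-negative weights can improve it, but only up to $N^{\alpha/(2+\alpha)}$. Each change of sign then gives a further, exactly known, improvement, until the rate $\sqrt N$ is reached. We first recall what is known about the choice of weights and about fixed-domain estimation.

\subsection{Weights in composite likelihoods}

Pairwise likelihood for max-stable fields was developed in \cite{PRS}. The numerical studies \cite{SG,CHG} show that efficiency can be gained by discarding distant pairs. Weights are generally taken to be non-negative, although those that minimize the asymptotic variance need not be \cite{LYS,PSS}. Negative weights also occur in Vecchia approximations \cite{HSZ}. These works do not address the rate of convergence for one realization on a fixed domain.

\subsection{Fixed-domain asymptotics for Gaussian and max-stable fields}

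For Gaussian fields with a power-law spectral tail observed on a grid, the scale can be estimated at the rate $\sqrt N$ and the smoothness at the rate $\sqrt N\log N$, the other parameter being known \cite{ZS,SW}. Weighted pairwise likelihoods for a Gaussian process with exponential covariance on an interval are analysed in \cite{BBV}.

The logarithm of a Brown--Resnick field is an upper envelope of shifted Gaussian fields, and the window is divided into cells according to which of them is on top \cite{DK}. Pairs that straddle two cells bias the sums of increments. Robert \cite{Rob} expressed this bias through local times in dimension one, and \cite{CRb,CR} did so in the plane. To our knowledge, the rates in \cite{CR} are the best available for the planar model, and no lower bound over weights is known.

\subsection{Contributions of the paper}

We work with the model and the range $\alpha\in(0,1)$ of \cite{CR}. As there, one parameter is estimated while the other is known. Weights may depend on the sites in any way, but not on the observed values.

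The first contribution is a lower bound for every finite set of sites (Theorem~\ref{th:design}). For Poisson sites, and weights with at most $m$ sign changes and bounded $\sum|w_e|/\sum w_e$, the root mean squared error of the scale estimator is at least $cN^{-\beta_m}$. For non-negative weights the bound also holds in probability (Theorem~\ref{th:lower}).

The second contribution is a matching construction (Theorem~\ref{th:upper}). For $\alpha=1/2$, the exponents are as follows.
\begin{center}
\begin{tabular}{c|c|cccc}
weights & Delaunay \cite{CR} & $m=0$ & $m=1$ & $m=2$ & $m\ge3$\\ \hline
exponent & $1/8$ & $1/5$ & $1/3$ & $3/7$ & $1/2$
\end{tabular}
\end{center}
When $(m+1)\alpha>2$, the estimator is asymptotically Gaussian at the rate $\sqrt N$ (Theorem~\ref{th:clt}). An estimator of the kind sought in \cite{CR} therefore exists, and pairs suffice to build it.

Several ideas are borrowed from other settings. Removing bias by moment conditions, at the price of sign changes, is the principle of higher-order kernels \cite{GMM}; see also multi-scale volatility estimation \cite{Zh}. The closest pairs of a random design are used for variance estimation in \cite{SGWH}. Lemma~\ref{le:pert} rests on a perturbation formula for Poisson processes of the type studied in \cite{Last}, and Lemma~\ref{le:sum} is a spatial form of the argument behind stochastic sewing \cite{Le}. What is specific to the present model is that the error has a term for every power of the distance raised to $\alpha/2$, and that none of these terms vanishes.

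Section~\ref{sec:prelim} sets up the model and the score. Section~\ref{sec:lower} states the lower bounds and Section~\ref{sec:upper} gives the weights that attain them. Proofs and technical lemmas are in the Supplementary material, Sections~\ref{sec:proofs} and~\ref{sec:lemmas}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Brown--Resnick random fields}

Let $\bC=[-1/2,1/2]^2$. The true parameters $\sigma_0$ and $\alpha_0$ are interior points of compact intervals $\mathrm S_\sigma\subset(0,\infty)$ and $\mathrm S_\alpha\subset(0,1)$, and $H=\alpha_0/2$. Let $W$ be a continuous centered Gaussian field on $\R^2$ with $W(o)=0$ and
\[
\Var(W(x)-W(x'))=\sigma_0^2\|x-x'\|^{\alpha_0},
\]
and let $Y=\exp(W-\Var(W)/2)$. Take independent copies $(W_i,Y_i)$ and, independently, the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit Poisson process. The Brown--Resnick field $\eta$ is defined by
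\[
\log\eta=\max_{i\ge1}Z_i,\qquad Z_i=\log(Y_i/\Gamma_i).
\]
It is stationary and max-stable with unit Fr\'echet margins, and its law does not depend on the point $o$ \cite{KSH}. We choose $o=(10,0)$, away from the window.

We write $\varphi$ and $\Phi$ for the density and distribution function of a standard Gaussian variable $G$, and $\|\cdot\|_p$ for the norm of $L^p(\P)$. Positive constants $c,C$ may depend on the true parameters, the parameter intervals, $m$, and fixed functions or exponents. They never depend on the sites, the weights, or the quantities $N,\rho,t,n$ below.

\subsection{Weighted pairwise likelihoods}

Let $\mathcal X\subset\bC$ be finite. For a pair $e=(x,x')$ of distinct sites, put
\[
d_e=\|x'-x\|,\qquad a_e=\sigma_0d_e^H,\qquad y_e=\frac1{\eta(x)},\qquad U_e=\frac1{a_e}\log\frac{\eta(x')}{\eta(x)} .
\]
Note that $a_e<A:=2^H\sigma_0$. Let $f_e(\sigma,\alpha)$ be the bivariate density evaluated at $(\eta(x),\eta(x'))$; it does not depend on the orientation of $e$. Given real weights $w_e$ on the unordered pairs, set
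\[
\ell_w(\sigma,\alpha)=\sum_e w_e\log f_e(\sigma,\alpha).
\]
The estimators $\widehat\sigma_w$ and $\widehat\alpha_w$ are measurable maximizers of $\ell_w(\cdot,\alpha_0)$ over $\mathrm S_\sigma$ and of $\ell_w(\sigma_0,\cdot)$ over $\mathrm S_\alpha$.

We say that $w$ has \emph{at most $m$ sign changes} if, for some $r_1,\dots,r_m\in[0,2]$, the numbers $w_e\prod_{j\le m}(d_e-r_j)$ are all non-negative or all non-positive. The size of $w_e$ need not be a function of $d_e$. We put
\[
\Lambda(w)=\sum_e|w_e|\Big/\sum_e w_e
\]
if $\sum_ew_e>0$, and $\Lambda(w)=\infty$ otherwise. Non-negative weights with positive sum have $m=0$ and $\Lambda=1$. They include Delaunay, nearest-neighbour and cut-off weights.

\subsection{The pairwise score}

Let $\mathcal G$ be the class of smooth functions $g(y,u;a)$ on $[0,\infty)\times\R\times[0,\infty)$ with two properties. First, $g$ and each of its partial derivatives are bounded by $C(1+y)^Ce^{C|u|}$, locally uniformly in $a$, where $C$ may depend on the derivative. Second, $g_0(u):=g(y,u;0)$ does not depend on $y$.

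With $u_\pm=a/2\pm u$ and $\lambda=\varphi/\Phi$, define
\[
B=\frac{\Phi(u_+)\Phi(u_-)}{\varphi(u_-)},\qquad J=1+u_+u_-+u_-\lambda(u_+)+u_+\lambda(u_-),
\]
\begin{equation}\label{eq:s}
s(y,u;a)=u^2-1-\frac{a^2}4-ay\,\varphi(u_+)+J\,\frac{ayB}{1+ayB}.
\end{equation}

\begin{proposition}\label{pr:score}
\begin{enumerate}[(i)]
\item We have $s\in\mathcal G$, $J>0$ and
\[
s_e(\theta):=\partial_\theta\log f_e(\sigma_0e^\theta,\alpha_0)=s(y_e,e^{-\theta}U_e;e^\theta a_e).
\]
Moreover $\E[s_e(0)^2]=I(a_e)$, where $I$ is smooth and positive on $[0,A]$.
\item For $\tau\ge1$, $\E[s(\tau y_e,U_e;a_e)]=\phi_\tau(a_e)$, where $\phi_\tau$ is smooth on $[0,A]$ and $\phi_\tau(0)=0$. For every $j\ge1$, the coefficient of $a^j$ in its Taylor expansion at $0$ is a polynomial $\pi_j(\tau)$ of degree exactly $j$. The polynomial $\pi_1$ is increasing.
\end{enumerate}
\end{proposition}

We write $s_e=s_e(0)$. The composite score at the true parameter is the centered variable
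\[
S=S(\eta)=\sum_ew_es_e .
\]

\subsection{A decomposition by scales}\label{sec:scales}

The following notation is needed only in the proofs. Let $\psi$ be a non-zero smooth radial function supported in the unit disc, and let $M_i$ be independent white noises on $\R^2\times(0,\infty)$. After normalizing $\psi$, we may take
\[
W_i(x)=\int\Big\{\psi\Big(\frac{x-z}r\Big)-\psi\Big(\frac{o-z}r\Big)\Big\}r^{(\alpha_0-3)/2}M_i(\mathrm dz,\mathrm dr).
\]
For $0<t\le1$, define the fine and coarse parts
\[
\check W_i^t(x)=\int_{r\le t}\psi\Big(\frac{x-z}r\Big)r^{(\alpha_0-3)/2}M_i(\mathrm dz,\mathrm dr),\qquad \bar Z_i^t=Z_i-\check W_i^t .
\]
Let $\mathcal F_t$ be generated by the $\Gamma_i$ and the noises outside $[-2,2]^2\times(0,t]$. On $\bC$, the coarse parts are $\mathcal F_t$-measurable and the fine parts are independent of $\mathcal F_t$. The fine parts are stationary, with covariance
\begin{equation}\label{eq:K}
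\mathcal K_t(h)=\int_0^tr^{\alpha_0-1}(\psi*\psi)(h/r)\dd r,\qquad v_t^2:=\mathcal K_t(0)=ct^{\alpha_0}.
\end{equation}

Let $x,x\pm h\in\bC$ and $0<\|h\|\le t$. A difference of order $j\in\{1,2\}$ of $\bar Z_i^t$ with step $h$ is Gaussian, with mean $O(\|h\|^j)$ and variance at most $C\int_t^\infty(\|h\|/r)^{2j}r^{\alpha_0-1}\dd r$. Hence $D_i(h)=\{\bar Z_i^t(x+h)-\bar Z_i^t(x)\}/(\sigma_0\|h\|^H)$ satisfies
\begin{equation}\label{eq:D}
\|D_i(h)\|_2\le C(\|h\|/t)^{1-H},\qquad \|D_i(h)+D_i(-h)\|_2\le C(\|h\|/t)^{2-H}.
\end{equation}

A superscript $(n)$ means that $\log\eta$ is replaced by $\max_{i\le n}Z_i$. We write $i^t(x)$ for the index $i\le n$ that maximizes $\bar Z_i^t(x)$. For $e=(x,x')$ we put
\[
u_{e,i}=\frac{Z_i(x')-Z_i(x)}{a_e},\qquad \check u_{e,i}^{\,t}=\frac{\check W_i^t(x')-\check W_i^t(x)}{a_e}.
\]

\section{Lower bounds for weighted pairwise likelihoods}\label{sec:lower}

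\subsection{Arbitrary sites}

Let $\mathcal N(\rho)$ be the number of sites of $\mathcal X$ that have another site within distance $\rho$. A small composite score imposes two kinds of constraints on the weights.

\begin{proposition}\label{pr:constraints}
Let $\mathcal X\subset\bC$ be finite, let $w$ be any real weights, and let $\phi$ be smooth on $[0,A]$.
\begin{enumerate}[(i)]
\item If $\phi(0)=0$, then $|\sum_ew_e\phi(a_e)|\le C_\phi\|S\|_{3/2}$.
\item Let $0<\rho\le1$. If $\phi$ vanishes on $[\sigma_0\rho^H,A]$ and $|(a\partial_a)^j\phi|\le1$ for $0\le j\le4$, then $|\sum_ew_e\phi(a_e)|\le C\mathcal N(\rho)^{1/2}\|S\|_{3/2}$, with $C$ independent of $\phi$.
\end{enumerate}
\end{proposition}

By (i), the weights must nearly annihilate every power $d^{jH}$, $j\ge1$. With few sign changes, this forces them onto very short pairs. By (ii), short pairs are noisy when there are few of them. The balance is measured by
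\[
\mathcal R_m(\mathcal X)=\sup_{0<\rho\le1}\frac1{\rho^{-(m+1)H}+\mathcal N(\rho)^{1/2}} .
\]

\begin{theorem}\label{th:design}
Let $\alpha_0\in(0,1)$ and $m\ge0$. There is $c>0$ such that the following holds for every finite $\mathcal X\subset\bC$.
\begin{enumerate}[(i)]
\item If $w$ has at most $m$ sign changes, then
\[
\Var(S)\ge c\,\mathcal R_m(\mathcal X)^2\Big(\sum_ew_eI(a_e)\Big)^2
\qquad\text{and}\qquad
\|\widehat\sigma_w-\sigma_0\|_2\ge\frac{c\,\mathcal R_m(\mathcal X)}{\Lambda(w)} .
\]
\item Put $w'_e=w_e\log(1/d_e)$ and $L=1+\max_e|\log d_e|$. If $w'$ has at most $m$ sign changes, then $\|\widehat\alpha_w-\alpha_0\|_2\ge c\,\mathcal R_m(\mathcal X)/(L\Lambda(w'))$.
\end{enumerate}
\end{theorem}

The first inequality bounds the sandwich variance with no condition on $\Lambda(w)$, so it also limits what weights can achieve with replicated data. In (ii), $w$ and $w'$ have the same signs when only pairs of length less than one are used.

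On a regular grid of $N$ sites, $\mathcal N(\rho)=0$ for $\rho$ below the mesh, so $\mathcal R_0(\mathcal X)\ge cN^{-\alpha_0/4}$. There, no non-negative weights improve on the exponent of \cite{CR}.

\subsection{Poisson sites}

From now on $\mathcal X=P_N\cap\bC$, where $P_N$ is a homogeneous Poisson process with intensity $N$, independent of $\eta$. The weights are measurable functions of $\mathcal X$. They may also depend on $N$ and on the true parameters. Put
\[
\beta_m=\min\Big\{\frac12,\ \frac{(m+1)\alpha_0}{2+(m+1)\alpha_0}\Big\}.
\]

\begin{theorem}\label{th:lower}
Let $\alpha_0\in(0,1)$ and $m\ge0$. There is $c>0$ such that, for all large $N$ and all choices of weights, the following holds.
\begin{enumerate}[(i)]
\item If, with probability at least $1/2$, $w$ has at most $m$ sign changes and $\Lambda(w)\le\Lambda_0$, then
\[
\|\widehat\sigma_w-\sigma_0\|_2\ge c\,\Lambda_0^{-1}N^{-\beta_m}.
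\]
\item If, with probability at least $1/2$, $w$ is non-negative with positive sum, then
\[
\P\big\{|\widehat\sigma_w-\sigma_0|\ge cN^{-\alpha_0/(2+\alpha_0)}\big\}\ge c .
\]
\end{enumerate}
Both statements hold for $(\widehat\alpha_w-\alpha_0)\log N$ in place of $\widehat\sigma_w-\sigma_0$ when the assumptions are made on $w'$.
\end{theorem}

\section{The kernel-weighted pairwise likelihood}\label{sec:upper}

\subsection{Kernel sums of increments}

A \emph{kernel of order $m$} is a bounded measurable function $\kappa$, vanishing outside $[0,1]$, such that
\begin{equation}\label{eq:kernel}
\int_{\R^2}\kappa(\|h\|)\dd h=1,\qquad \int_{\R^2}\kappa(\|h\|)\|h\|^{jH}\dd h=0\quad(1\le j\le m).
\end{equation}
For $m=0$ one may take $\kappa=\pi^{-1}\ind_{[0,1]}$. For general $m$, let
\[
\kappa_\alpha(r)=\ind\{1/2\le r\le1\}\sum_{j=0}^mc_j(\alpha)r^{j\alpha/2},
\]
where the $c_j(\alpha)$ solve \eqref{eq:kernel} with $\alpha/2$ in place of $H$. The matrix of this linear system is the Gram matrix of linearly independent functions, so the solution exists and is smooth in $\alpha$. Thus $\kappa_{\alpha_0}$ is a kernel of order $m$. Being a polynomial of degree at most $m$ in $r^H$ on its support, it changes sign at most $m$ times.

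Let $\bC_\rho=[-1/2+\rho,1/2-\rho]^2$. Let $\mathcal E_\rho$ be the set of ordered pairs $e=(x,x')$ of distinct sites with $x\in\bC_\rho$ and $d_e\le\rho$. The next proposition shows that the moment conditions remove the first $m$ orders of error from any smooth function of pairs, including the error caused by the cell boundaries.

\begin{proposition}\label{pr:sums}
Let $\alpha_0\in(0,1)$, let $\kappa$ be a kernel of order $m$ and let $g\in\mathcal G$. For all large $N$ and $0<\rho\le N^{-1/2}$,
\[
\Big\|\frac1{(N\rho)^2}\sum_{e\in\mathcal E_\rho}\kappa(d_e/\rho)\,g(y_e,U_e;a_e)-\E[g_0(G)]\Big\|_2\le C\Big(\rho^{(m+1)H}+\frac1{N\rho}\Big).
\]
The constant depends on $g$ only through the bounds on finitely many derivatives.
\end{proposition}

\subsection{Asymptotic properties of the estimators and discussion}

Let $\widehat\sigma_{\kappa,\rho}$ maximize $\sum_{e\in\mathcal E_\rho}\kappa(d_e/\rho)\log f_e(\sigma,\alpha_0)$ over $\mathrm S_\sigma$. This is $\widehat\sigma_w$ for
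\[
w_e=\kappa(d_e/\rho)\big(\ind\{x\in\bC_\rho\}+\ind\{x'\in\bC_\rho\}\big).
\]

\begin{theorem}\label{th:upper}
Let $\alpha_0\in(0,1)$ be known, let $\kappa$ be a kernel of order $m$, and let $\rho=N^{\beta_m-1}$. For all large $N$,
\[
\|\widehat\sigma_{\kappa,\rho}-\sigma_0\|_2\le CN^{-\beta_m},
\]
and $\Lambda(w)\to\int|\kappa(\|h\|)|\dd h$ in probability. In particular, $\kappa=\kappa_{\alpha_0}$ attains the order of the bound in Theorem~\ref{th:lower}(i) for every $m$, provided $\Lambda_0$ exceeds this limit.
\end{theorem}

The correlation between $W(h)-W(0)$ and $W(z+h')-W(z)$ is
\[
r(z,h,h')=\frac{\|z+h'\|^{\alpha_0}+\|z-h\|^{\alpha_0}-\|z\|^{\alpha_0}-\|z+h'-h\|^{\alpha_0}}{2\|h\|^H\|h'\|^H}.
\]
Writing $\kappa(h)$ for $\kappa(\|h\|)$, define
\begin{equation}\label{eq:V}
\mathcal V=\iint\kappa(h)\kappa(h')\Big\{2\int r(z,h,h')^2\dd z+8\,r(0,h,h')^2\Big\}\dd h\dd h'+4\int\kappa(h)^2\dd h .
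\end{equation}

\begin{theorem}\label{th:clt}
Let $\alpha_0\in(0,1)$ be known, let $\kappa$ be a kernel of order $m$ with $(m+1)\alpha_0>2$, and let $\rho=N^{-1/2}$. Then $0<\mathcal V<\infty$ and
\[
\sqrt N\,\big(\widehat\sigma_{\kappa,\rho}^{\,2}-\sigma_0^2\big)\overset{d}{\longrightarrow}\mathrm N(0,\sigma_0^4\mathcal V).
\]
\end{theorem}

When $\sigma_0$ is known and $\alpha_0$ is not, we let the kernel follow the candidate value and solve
\begin{equation}\label{eq:alpha}
\sum_{e\in\mathcal E_\rho}\frac{\kappa_\alpha(d_e/\rho)}{\log d_e}\,\partial_\alpha\log f_e(\sigma_0,\alpha)=0,\qquad\alpha\in\mathrm S_\alpha .
\end{equation}
Let $\widetilde\alpha$ be a preliminary estimator with $(\widetilde\alpha-\alpha_0)\log N\to0$ in probability; one is given in Section~\ref{sec:pfalpha}. Let $\widehat\alpha$ be the solution of \eqref{eq:alpha} nearest to $\widetilde\alpha$, or $\widetilde\alpha$ if there is none.

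\begin{corollary}\label{co:alpha}
Let $\alpha_0\in(0,1)$ and $\rho=N^{\beta_m-1}$. Then $\widehat\alpha-\alpha_0=O_\P(N^{-\beta_m}/\log N)$. If $(m+1)\alpha_0>2$, then $\rho=N^{-1/2}$ and
\[
\sqrt N\log N\,(\widehat\alpha-\alpha_0)\overset d\longrightarrow\mathrm N(0,4\mathcal V),
\]
where $\mathcal V$ is computed with $\kappa_{\alpha_0}$. The same holds if the kernel in \eqref{eq:alpha} is frozen at $\kappa_{\alpha_0}$.
\end{corollary}

We make four comments.

First, the best rate for non-negative weights is attained by a plain cut-off at distance $N^{-2/(2+\alpha_0)}$. It keeps of order $N^{2\alpha_0/(2+\alpha_0)}$ pairs, and so ignores almost all the observations. It still converges faster than the Delaunay estimator, which uses all of them.

Second, the limit in Theorem~\ref{th:clt} involves no latent quantity. The number $\mathcal V$ depends only on $\kappa$ and $\alpha_0$, so Gaussian confidence intervals from one realization are asymptotically valid.

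Third, the bound for the smoothness in Corollary~\ref{co:alpha} is in probability only. When $\beta_m<1/2$, its radius $\rho$ depends on $\alpha_0$. The root-$N$ version needs only a lower bound on $\alpha_0$, in order to choose $m$.

Fourth, the terms of \eqref{eq:s} that contain $y=1/\eta(x)$ do not average out on a fixed window, and the lower bound exploits this. In \cite[Theorem~6]{CR} the first of these terms is treated as a deterministic centering. It changes when $\eta$ is multiplied by a constant, whereas the local times do not, so it appears to us that this centering should be random. This does not affect the rates in \cite{CR}, and our proofs do not use that theorem.

\section{Conclusion}

For a Brown--Resnick field with known smoothness $\alpha_0\in(0,1)$, observed once at Poisson sites, we have found the optimal rate of pairwise likelihood estimation of the scale for each number of sign changes. Among weights with bounded $\Lambda$, a root mean squared error of order $N^{-1/2}$ requires $\lceil2/\alpha_0\rceil-1$ sign changes, and that many suffice. The rougher the field, the more the weights must oscillate.

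The constants depend on $m$, and we make no claim about gains at moderate sample sizes or about the optimality of $\mathcal V$. The lower bounds do not cover data-dependent weights or composite likelihoods of higher order. Joint estimation and the range $\alpha_0\ge1$ are not treated.

\newpage
\appendix
\noindent{\LARGE\bf Supplementary material}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{pr:score}}

\step{Step 1. The score.}
With $a=\sigma d^{\alpha/2}$ and $u=a^{-1}\log(z_2/z_1)$, the bivariate distribution function is $e^{-V}$, where $V=\Phi(u_+)/z_1+\Phi(u_-)/z_2$; see \cite{HD}. Since $\varphi(u_+)/z_1=\varphi(u_-)/z_2$, the density is
\[
e^{-V}\,\frac{\varphi(u_+)}{az_1^2z_2}\,(1+ayB),\qquad y=1/z_1 .
\]
At fixed $z_1,z_2$, the operator $a\partial_a$ sends $u_\pm$ to $u_\mp$. It therefore sends $V$ to $ay\varphi(u_+)$, $\log(\varphi(u_+)/a)$ to $u^2-1-a^2/4$, and $\log(aB)$ to $J$. This gives \eqref{eq:s}.

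The function $1/\lambda(x)=\int_0^\infty e^{xr-r^2/2}\dd r$ and its derivatives are bounded on every half-line $(-\infty,x_0]$. Write $B=\Phi(u_+)/\lambda(u_-)$ for $u\ge0$ and $B=e^{-au}\Phi(u_-)/\lambda(u_+)$ for $u\le0$. Then $B$ and its derivatives are $O(e^{C|u|})$. Since $\lambda'(x)=-\lambda(x)(x+\lambda(x))$, the function $J$ and its derivatives grow polynomially. As $x/(1+x)$ has bounded derivatives on $[0,\infty)$, we get $s\in\mathcal G$.

Next,
\begin{equation}\label{eq:J}
J=1-\lambda(u_+)\lambda(u_-)+\{u_++\lambda(u_+)\}\{u_-+\lambda(u_-)\}.
\end{equation}
The last product is positive, because $x+\lambda(x)=\E[x-G\mid G\le x]$. Since $\lambda$ decreases and $u_-\ge-u_+$,
\[
\lambda(u_+)\lambda(u_-)\le\frac{\varphi(u_+)^2}{\Phi(u_+)\Phi(-u_+)}\le1 ;
\]
the ratio is the squared correlation of $G$ and $\ind\{G>u_+\}$. Hence $J>0$.

\step{Step 2. Expectations.}
The density of $(y_e,U_e)$ is
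\[
p_a(y,u)=\exp\big(-y\{\Phi(u_+)+e^{-au}\Phi(u_-)\}\big)\,\varphi(u_+)(1+ayB),\qquad a=a_e .
\]
The expression in braces is at least one, since $V\ge1/z_1$. So $p_a$ and its derivatives in $a$ are bounded by $C(1+y)^Ce^{C|u|}e^{-y}\varphi(u)$ for $a\in[0,A]$. It follows that $I$ and $\phi_\tau$ are smooth, and that $(1+y_e)^Ce^{C|U_e|}$ has bounded moments of every order. We have $I>0$ because $s(\cdot,\cdot\,;a)$ is continuous and not identically zero. Since $p_0=e^{-y}\varphi(u)$, we also have $\phi_\tau(0)=\E[G^2-1]=0$.

The variable $y$ enters \eqref{eq:s} only through $ay$. Hence $\pi_j$ is a polynomial of degree at most $j$, and its coefficient of $\tau^j$ is $j!\,\E[\omega_j(G)]$, where
\[
\omega_1=J_0B_0-\varphi,\qquad\omega_j=(-1)^{j-1}J_0B_0^j\quad(j\ge2),
\]
and the subscript $0$ means $a=0$. For $j\ge2$ this coefficient is non-zero, as $J_0,B_0>0$. By \eqref{eq:J}, $\omega_1>B_0-2\varphi$, and
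\[
\E[(B_0-2\varphi)(G)]=\int\Phi(1-\Phi)-2\int\varphi^2=\pi^{-1/2}-\pi^{-1/2}=0 .
\]
Thus $\E[\omega_1(G)]>0$.

\subsection{Proof of Proposition \ref{pr:constraints}}

(i) For $\tau\in[1,\tau_*]$, Lemma~\ref{le:basic}(ii) gives
\[
\Big|\sum_ew_e\phi_\tau(a_e)\Big|=|\E S(\eta/\tau)|\le C\|S\|_{3/2}.
\]
Fix an integer $K>8/H$ and distinct $\tau_0,\dots,\tau_K\in[1,\tau_*]$. By Proposition~\ref{pr:score}(ii), a non-trivial combination of $\pi_1,\dots,\pi_K$ is a non-zero polynomial of degree at most $K$, so it cannot vanish at all the $\tau_l$. The matrix $(\pi_j(\tau_l))$ thus has rank $K$, and we can write
\[
\phi(a)=\sum_{l=0}^Kc_l\phi_{\tau_l}(a)+a^{K+1}\widetilde\phi(a)
\]
with $\widetilde\phi$ smooth. For the last term, put $k(h)=a^{K+3}\widetilde\phi(a)/I(a)$ with $a=\sigma_0\|h\|^H$. Multiply $k$ by a smooth radial cut-off that equals one for $\|h\|\le\sqrt2$ and is supported in $\|h\|<2$. The result is of class $C^8$, and Lemma~\ref{le:pert}(a) applies.

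(ii) Apply Lemma~\ref{le:pert}(b) to $k(h)=a^2\phi(a)/I(a)$, extended by zero.

\subsection{Proof of Theorem \ref{th:design}}

\step{Step 1. The score.}
Let $\iota$ be either the function $1$ or the function $I$. Put $\mu=\sum_ew_e\iota(a_e)\delta_{a_e}$ and $\varepsilon=\|S\|_{3/2}$. By Proposition~\ref{pr:constraints}(i),
\begin{equation}\label{eq:mom}
\Big|\int a^j\dd\mu\Big|\le C\varepsilon,\qquad1\le j\le m+1 .
\end{equation}
Let $b_j=\sigma_0r_j^H\in[0,A]$ correspond to the sign changes, and let $P(a)=a\prod_{j\le m}(a-b_j)$. The measure $P\dd\mu$ has constant sign, so \eqref{eq:mom} gives $\int|P|\dd|\mu|\le C\varepsilon$.

Fix $\rho\in(0,1]$ and put
\[
\delta=\sigma_0\rho^H/3,\qquad R(a)=\prod_{j:\,b_j>\delta}(1-a/b_j).
\]
Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. We integrate the identity
\[
1=\{1-R(a)\}+R(a)\{1-\chi(a/\delta)\}+R(a)\chi(a/\delta)
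\]
against $\mu$.

The first term is a polynomial with no constant term and with coefficients $O(\delta^{-m})$. By \eqref{eq:mom} it contributes at most $C\varepsilon\delta^{-m}$. For $a\ge2\delta$,
\[
|P(a)|=|R(a)|\;a\prod_{b_j\le\delta}(a-b_j)\prod_{b_j>\delta}b_j\ge\delta^{m+1}|R(a)|,
\]
so the second term contributes at most $C\varepsilon\delta^{-m-1}$. On the support of the third term, every ratio $a/b_j$ in $R$ is at most $3$. Its derivatives $(a\partial_a)^j$, $j\le4$, are therefore uniformly bounded, and by Proposition~\ref{pr:constraints}(ii) it contributes at most $C\varepsilon\mathcal N(\rho)^{1/2}$. Optimizing over $\rho$, we obtain
\begin{equation}\label{eq:Slow}
\|S\|_{3/2}\ge c\,\mathcal R_m(\mathcal X)\Big|\sum_ew_e\iota(a_e)\Big| .
\end{equation}
The choice $\iota=I$ gives the variance bound.

\step{Step 2. The estimators.}
Let $\theta_e=\log(\widehat\sigma_w/\sigma_0)$ for all $e$, and let $T$ be its absolute value. There is $c_0\in(0,1]$ such that, on $\{T\le c_0\}$, the maximizer is interior and $\sum_ew_es_e(\theta_e)=0$. Using the mean value theorem on this event, and $T/c_0>1$ off it, we get
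\begin{equation}\label{eq:ST}
|S|\le T\mathcal B,\qquad\mathcal B=\sum_e|w_e|\Big(\sup_{|\theta|\le1}|s_e'(\theta)|+\frac{|s_e|}{c_0}\Big),\qquad\|\mathcal B\|_6\le C\sum_e|w_e| .
\end{equation}
By H\"older's inequality, $\|S\|_{3/2}\le\|T\|_2\|\mathcal B\|_6$. Since $T\le C|\widehat\sigma_w-\sigma_0|$, part (i) follows from \eqref{eq:Slow} with $\iota=1$.

For (ii), the likelihood equation is $\sum_ew'_es_e(\theta_e)=0$ with $\theta_e=\frac12(\widehat\alpha_w-\alpha_0)\log d_e$. So \eqref{eq:ST} holds with $w'$ in place of $w$ and $T=L|\widehat\alpha_w-\alpha_0|$, and we conclude in the same way.

\subsection{Proof of Theorem \ref{th:lower}}

(i) We have $\E\mathcal N(\rho)\le\min(N,\pi N^2\rho^2)$. Take $\rho=1$ if $\beta_m=1/2$. Otherwise take $\rho=N^{\beta_m-1}$, so that $\rho^{-(m+1)H}=N\rho=N^{\beta_m}$. By Markov's inequality, $\mathcal R_m(\mathcal X)\ge cN^{-\beta_m}$ with probability at least $7/8$. Apply Theorem~\ref{th:design} conditionally on the sites.

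(ii) Let $\rho=N^{-1/(1+H)}$, so that $\rho^H=(N\rho)^{-1}=N^{-\beta_0}$. With probability at least $7/8$, at most $C\rho^{-2H}$ pairs have length at most $\rho$. Fix such sites and non-negative weights, normalized by $\sum_ew_e=1$. By \eqref{eq:ST} and Markov's inequality for $\mathcal B$, it suffices to prove
\begin{equation}\label{eq:goal}
\P\{|S|\ge c\rho^H\}\ge c .
\end{equation}
Put $M=\sum_ew_ea_e$.

\step{Step 1. We show that $\P\{|S|\ge cM\}\ge c$.}
Let $\tau_0<\tau_1<\tau_2$ be equally spaced in $[1,\tau_*]$. Since
\[
\partial_\tau^2s(\tau y,u;a)=-\frac{2J(ayB)^2}{(1+\tau ayB)^3},
\]
the function $(2\phi_{\tau_1}-\phi_{\tau_0}-\phi_{\tau_2})/a^2$ is continuous and positive on $[0,A]$. Also $\phi_{\tau_1}-\phi_{\tau_0}\ge ca-Ca^2$, by Proposition~\ref{pr:score}(ii). Hence there are constants $q_0,q_1,q_2$ with sum zero such that $\sum_lq_l\phi_{\tau_l}(a)\ge ca$ on $[0,A]$.

The variable $\sum_lq_lS(\eta/\tau_l)$ has mean at least $cM$. Its $L^2$ norm is at most $CM$, because $|\partial_\tau s(\tau y,u;a)|\le Ca(1+y)^Ce^{C|u|}$. By the Paley--Zygmund inequality, $\P\{|S(\eta/\tau_l)|\ge cM\}\ge c$ for some $l$. Lemma~\ref{le:basic}(ii), applied to an indicator, proves the claim.

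\step{Step 2. The case of small $M$.}
Suppose that $M\le\epsilon\rho^H$, where $\epsilon\le\sigma_0/2$ is fixed below. Define $t\le\rho$ by $\sigma_0t^H=2M$. The pairs with $d_e\le t$ carry at least half of the weight, and there are at most $C\rho^{-2H}$ of them. Hence $\sum_{d_e\le t}w_e^2\ge c\rho^{2H}$. Put
\[
S^\circ=\sum_{e=(x,x')}w_e\big(u_{e,i^t(x)}^2-1\big).
\]
Given $\mathcal F_t$, this is a polynomial of degree two in Gaussian variables. Its component in the second chaos has variance
\[
2\sum_{e,\tilde e}w_ew_{\tilde e}\operatorname{Cov}(\check u^{\,t}_{e,1},\check u^{\,t}_{\tilde e,1})^2\,\ind\{i^t(x)=i^t(\tilde x)\}\ge c\sum_{d_e\le t}w_e^2\ge c\rho^{2H}.
\]
Here $\tilde x$ is the first site of $\tilde e$. We kept only diagonal terms and used $\Var(\check u^{\,t}_{e,1})\ge c$ for $d_e\le t$, which follows from \eqref{eq:K}.

The $L^4$ norm of a Gaussian polynomial of degree two is at most three times its $L^2$ norm. So the Paley--Zygmund inequality gives $\P\{|S^\circ|\ge c_1\rho^H\}\ge c_1$, with $c_1$ independent of $n$ and $\epsilon$. By Lemma~\ref{le:basic}(i), we can fix $n$ such that $\P\{S\ne S^{(n)}\}\le c_1/4$. By Lemma~\ref{le:cross}, $\E|S^{(n)}-S^\circ|\le Cn^C\epsilon\rho^H$. For $\epsilon$ small enough, \eqref{eq:goal} follows. If $M>\epsilon\rho^H$, it follows from Step~1.

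\medskip
For the smoothness, use $w'$ throughout. With probability tending to one all distances exceed $N^{-2}$, and then $L\le C\log N$.

\subsection{Proof of Proposition \ref{pr:sums}}

Let $F_e=g(y_e,U_e;a_e)$ and $T_N=(N\rho)^{-2}\sum_{\mathcal E_\rho}\kappa(d_e/\rho)F_e$. We first condition on all the fields, so that only the sites are random. By the Slivnyak--Mecke formula, the conditional mean of $T_N$ is
\[
|\bC_\rho|\,\E[g_0(G)]+\int_{\bC_\rho}\bar F(x)\dd x,\qquad
\bar F(x)=\int\kappa(\|h\|)F_{(x,x+\rho h)}\dd h-\E[g_0(G)] .
\]
Only couples of pairs that share one or two sites contribute to the conditional variance. Its expectation is therefore at most
\begin{equation}\label{eq:noise}
C\,\frac{N^3\rho^4+N^2\rho^2}{(N\rho)^4}\,\sup_e\|F_e\|_2^2\le\frac C{(N\rho)^2}\sup_e\|F_e\|_2^2 .
\end{equation}

Put $\gamma=(m+1)H$. Lemmas~\ref{le:exp} and~\ref{le:sum} give
\[
\Big\|\int_{\bC_\rho}\bar F^{(n)}\Big\|_4\le Cn^C\Big[\rho+\sum_{t\in\mathbb T}t\big\{(\rho/t)^\gamma t^\epsilon+(\rho/t)^{2-\alpha_0}\big\}\Big]\le Cn^C(\rho^\gamma+\rho).
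\]
Indeed, the first series is $O(\rho^\gamma)$ if $\gamma\le1$ and $O(\rho)$ if $\gamma>1$. The second is $O(\rho)$ because $\alpha_0<1$. By Lemma~\ref{le:basic}(i),
\[
\Big\|\int_{\bC_\rho}\bar F\Big\|_2\le\sum_{n\ge1}\Big\|\int_{\bC_\rho}\bar F^{(n)}\Big\|_4\,\P\{\nu=n\}^{1/4}\le C(\rho^\gamma+\rho).
\]
To finish, note that $1-|\bC_\rho|\le4\rho$ and $\rho\le(N\rho)^{-1}$.

\subsection{Proof of Theorem \ref{th:upper}}

In the parameter $\theta=\log(\sigma/\sigma_0)$, the normalized score is
\[
S_N(\theta)=\frac1{(N\rho)^2}\sum_{e\in\mathcal E_\rho}\kappa(d_e/\rho)s_e(\theta)=:e^{-2\theta}-1+R_N(\theta).
\]
The function $s(y,e^{-\theta}u;e^\theta a)$ and its first two derivatives in $\theta$ belong to $\mathcal G$, uniformly for $\theta$ in a compact interval. We apply Proposition~\ref{pr:sums} to each of them and use $\sup|f|\le C\int(|f|+|f'|)$. On any compact interval this gives
\begin{equation}\label{eq:unif}
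\big\|\sup|R_N|+\sup|R_N'|\big\|_2\le C\big(\rho^{(m+1)H}+(N\rho)^{-1}\big)\le CN^{-\beta_m}.
\end{equation}
A maximizer $\widehat\theta$ satisfies $\widehat\theta S_N(\widehat\theta)\ge0$, whether or not it is interior. Hence $|e^{-2\widehat\theta}-1|\le\sup|R_N|$, which proves the bound. The limit of $\Lambda(w)$ follows from the mean and variance computation in \eqref{eq:noise}, with $F_e=1$, applied to $\kappa$ and to $|\kappa|$.

\subsection{Proof of Theorem \ref{th:clt}}

By \eqref{eq:unif}, $2\widehat\theta=S_N(0)+o_\P(N^{-1/2})$. By Lemma~\ref{le:basic}(i), it therefore suffices to show that $\sqrt NS_N^{(n)}(0)$ converges in law to $\mathrm N(0,\mathcal V)$ for each fixed $n$. Constants may now depend on $n$.

\step{Step 1. Reduction to a conditionally Gaussian quadratic form.}
Let $t_*=\rho^{9/10}$ and, for $e=(x,x')$,
\[
F_e^*=\big(\check u^{\,t_*}_{e,i^{t_*}(x)}\big)^2-\Var\big(\check u^{\,t_*}_{e,1}\big),\qquad S^*=\frac1N\sum_{e\in\mathcal E_\rho}\kappa(d_e/\rho)F_e^* .
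\]
By Lemma~\ref{le:cross} and \eqref{eq:D}, $\varepsilon_N:=\sup_{d_e\le\rho}\|s_e^{(n)}-F_e^*\|_2\to0$.

For $t\ge t_*$ we have $\E[F_e^*\mid\mathcal F_t]=0$. For $\rho\le t<t_*$, this conditional expectation is the centered square of a normalized increment of $\check W^{t_*}-\check W^t$. Its $L^2$ norm is then at most $C(\rho/t)^{2-\alpha_0}$.

Let $\gamma'=\min\{(m+1)H,2-\alpha_0\}>1$. By Lemmas~\ref{le:exp} and~\ref{le:sum}, the mean of $S_N^{(n)}(0)-S^*$ given the fields has $L^2$ norm at most
\[
C\rho\,\varepsilon_N+C\sum_{t\in\mathbb T}t\min\{\varepsilon_N,(\rho/t)^{\gamma'}\}=o(\rho).
\]
By \eqref{eq:noise}, its conditional variance has expectation $o(1/N)$. Thus $S_N^{(n)}(0)-S^*=o_\P(N^{-1/2})$.

\step{Step 2. The conditional variance.}
Given $\mathcal F_{t_*}$ and the sites, the $F_e^*$ are centered. The covariance of $F_e^*$ and $F_{\tilde e}^*$ is
\[
2\,\check r_{e,\tilde e}^{\,2}\,\ind\{i^{t_*}(x)=i^{t_*}(\tilde x)\},\qquad
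\check r_{e,\tilde e}=\operatorname{Cov}(\check u^{\,t_*}_{e,1},\check u^{\,t_*}_{\tilde e,1}).
\]
Write $e=(x,x+\rho h)$ and $\tilde e=(x+\rho z,x+\rho z+\rho h')$. For fixed $x,z,h,h'$, \eqref{eq:D} gives $\check r_{e,\tilde e}\to r(z,h,h')$. The indicator tends to one in probability, since $\bar Z_i^{t_*}(x)$ and $\bar Z_i^{t_*}(\tilde x)$ both tend to $Z_i(x)$ and the $Z_i(x)$ are almost surely distinct.

By \eqref{eq:K}, the second derivatives of $\mathcal K_t$ at $h$ are $O(\|h\|^{\alpha_0-2})$, uniformly in $t$. Hence $|\check r_{e,\tilde e}|\le C(1+\|z\|)^{\alpha_0-2}$, which is square integrable because $\alpha_0<1$. The Slivnyak--Mecke formula and dominated convergence now give
\[
N\Var(S^*\mid\mathcal F_{t_*})\longrightarrow\mathcal V<\infty\quad\text{in }L^1 .
\]
The three terms of \eqref{eq:V} come from disjoint pairs, from the four ways of sharing one site, and from the two ways of sharing both. The first two terms are non-negative because a squared correlation is a positive semi-definite kernel. The third is positive.

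\step{Step 3. Normal approximation.}
Cut $\bC_\rho$ into equal squares $Q$ with side between $5t_*$ and $10t_*$. Let $X_Q$ be the part of $\sqrt NS^*$ that comes from pairs with first site in $Q$. Given $\mathcal F_{t_*}$, the $X_Q$ are centered, and sets of squares that do not touch give independent families. The number of pairs starting in $Q$ has fourth moment $O((Nt_*^2)^4)$, so $\E[X_Q^4\mid\mathcal F_{t_*}]\le CN^2t_*^8$. Therefore
\[
\sum_Q\E[|X_Q|^3\mid\mathcal F_{t_*}]\le Ct_*^4\rho^{-3}\to0,\qquad\sum_Q\E[X_Q^4\mid\mathcal F_{t_*}]\le Ct_*^6\rho^{-4}\to0 .
\]
For centered variables with a dependency graph of bounded degree and total variance $v^2$, the Wasserstein distance from $\sum X_Q/v$ to $G$ is at most $Cv^{-3}\sum\E|X_Q|^3+Cv^{-2}(\sum\E X_Q^4)^{1/2}$; see \cite[Section~3.2]{Ross}. Applying this conditionally, together with Step~2, completes the proof.

\subsection{Proof of Corollary \ref{co:alpha}}\label{sec:pfalpha}

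Put $\theta=\frac12(\alpha-\alpha_0)\log\rho$ and $\theta_e=\frac12(\alpha-\alpha_0)\log d_e$. Then $\partial_\alpha\log f_e(\sigma_0,\alpha)=\frac12s_e(\theta_e)\log d_e$. For $|\theta|\le1$ and $\rho/2\le d_e\le\rho$, both $|\theta_e-\theta|$ and $\sup|\kappa_\alpha-\kappa_{\alpha_0}|$ are at most $C|\theta|/\log N$. Moreover,
\[
(N\rho)^{-2}\sum_{e\in\mathcal E_\rho}\sup_{|\theta|\le2}\big(|s_e(\theta)|+|s_e'(\theta)|\big)=O_\P(1).
\]
Whether or not the kernel is frozen, \eqref{eq:alpha} thus reads
\[
S_N(\theta)+\theta\,O_\P(1/\log N)=0,
\]
uniformly in $|\theta|\le1$. By \eqref{eq:unif}, the left side changes sign on $[-1,1]$ with probability tending to one. All its zeros there satisfy $2\theta=S_N(0)+o_\P(N^{-\beta_m})=O_\P(N^{-\beta_m})$. The preliminary estimator corresponds to $\theta=o_\P(1)$, so it selects one of these zeros. If $\rho=N^{-1/2}$, then $(\alpha-\alpha_0)\log N=-4\theta$, and the limit follows from the proof of Theorem~\ref{th:clt}.

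To obtain a preliminary estimator, take $\rho=N^{-1/2}$ and the kernel $\kappa$ of order zero that is constant on $[1/2,1]$. Let $\widetilde\alpha$ solve
\[
\frac1N\sum_{e\in\mathcal E_\rho}\kappa(d_e/\rho)\frac{\{\log\eta(x')-\log\eta(x)\}^2}{\sigma_0^2d_e^{\alpha}}=1 .
\]
At $\alpha=\alpha_0$ the left side tends to one in probability, by Proposition~\ref{pr:sums} with $g=u^2$. Its logarithmic derivative in $\alpha$ is at least $\frac12\log N$. Hence $(\widetilde\alpha-\alpha_0)\log N\to0$ in probability.

\section{Technical lemmas}\label{sec:lemmas}

\subsection{Two perturbations of the model}

Let $\mathcal A_i=\{\sup_\bC Z_i\ge\inf_\bC Z_1\}$, and let $\nu$ be the last $i$ for which $\mathcal A_i$ occurs. For $n\ge\nu$ we have $\log\eta=\max_{i\le n}Z_i$ on $\bC$.

\begin{lemma}\label{le:basic}
\begin{enumerate}[(i)]
\item For every $k$, $\P\{\nu=i\}\le\P(\mathcal A_i)\le C_ki^{-k}$. In particular $\nu<\infty$ almost surely.
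\item There is $\tau_*>1$ such that $\E|F(\eta/\tau)|\le C\|F(\eta)\|_{3/2}$ for all $\tau\in[1,\tau_*]$ and all measurable functionals $F$ of the field on $\bC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suprema and infima are over $\bC$. For $i\ge2$, Markov's inequality gives
\[
\P(\mathcal A_i)\le\E[(\Gamma_1/\Gamma_i)^k]\,\E[\sup Y^k]\,\E[\sup Y^{-k}].
\]
The first factor is at most $k!\,i^{-k}$, since $\Gamma_1/\Gamma_i$ has the Beta$(1,i-1)$ law. The others are finite by Fernique's theorem. This proves (i).

Let $\eta'$ be an independent copy of $\eta$ and $\vartheta=\E\sup Y$, so that $\P\{\sup\eta'\le z\}=e^{-\vartheta/z}$. By max-stability, $\max\{\eta/\tau,(1-1/\tau)\eta'\}$ has the law of $\eta$. Given $\eta$, this maximum equals $\eta/\tau$ on $\bC$ with probability at least $\exp\{-(1-1/\tau)\vartheta/\inf(\eta/\tau)\}$. Consequently
\[
\E|F(\eta/\tau)|\le\E\big[|F(\eta)|\exp\{(1-1/\tau)\vartheta/\inf\eta\}\big].
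\]
Now $1/\inf\eta\le\min_i(\Gamma_i/\inf Y_i)$, and this minimum is exponential with rate $\E\inf Y>0$. For $\tau$ close to one, the exponential factor is therefore bounded in $L^3$. H\"older's inequality gives (ii).
\end{proof}

\begin{lemma}\label{le:pert}
Let $k:\R^2\to\R$ be continuous and even, with $k(0)=0$ and $k(h)=0$ for $\|h\|\ge2$. For every finite $\mathcal X\subset\bC$ and all real weights,
\[
\Big|\sum_{e=(x,x')}w_eI(a_e)\frac{k(x'-x)}{a_e^2}\Big|\le C\,\mathsf k\,\|S\|_{3/2}
\]
in each of the following cases.
\begin{enumerate}[(a)]
\item $k\in C^8$ and $\mathsf k=\|k\|_{C^8}$.
\item $k$ vanishes for $\|h\|\ge\rho$ and is $C^4$ away from $0$, its derivatives of order $0\le j\le4$ are bounded by $K\|h\|^{\alpha_0-j}$, and $\mathsf k=K\mathcal N(\rho)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $W$ on $\mathcal X$, and let $\Delta=(k(x'-x))_{x,x'\in\mathcal X}$. For $q\in\R^{\mathcal X}$, put $\mu_q=\sum_xq_x(\delta_x-\delta_o)$. The spectral representation of $W$, and the equalities $k(0)=k(x-o)=0$, give
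\begin{equation}\label{eq:spec}
q^\top\Sigma q=c\int|\widehat\mu_q(\xi)|^2\|\xi\|^{-2-\alpha_0}\dd\xi,\qquad
q^\top\Delta q=\frac1{(2\pi)^2}\int|\widehat\mu_q(\xi)|^2\,\widehat k(\xi)\dd\xi .
\end{equation}
In particular $\Sigma$ is invertible. Let $\mathsf M=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$, with Hilbert--Schmidt norm $\|\mathsf M\|_{\rm HS}$.

\step{Step 1. We show that $\|\mathsf M\|_{\rm HS}\le C\mathsf k$.}
In case (a), let $f$ be $\cos(\xi\cdot x)$ or $\sin(\xi\cdot x)$, multiplied by a fixed smooth compactly supported function that equals $1$ on $\bC$ and $0$ at $o$. By \eqref{eq:spec} and the Cauchy--Schwarz inequality,
\[
\Big(\sum_xq_xf(x)\Big)^2\le C\,q^\top\Sigma q\int|\widehat f(\xi')|^2\|\xi'\|^{2+\alpha_0}\dd\xi'\le C(1+\|\xi\|)^4\,q^\top\Sigma q .
\]
So the vector $\mathbf f=(f(x))_{x\in\mathcal X}$ satisfies $\|\Sigma^{-1/2}\mathbf f\|^2\le C(1+\|\xi\|)^4$. By Fourier inversion, $\Delta$ is the integral of the two matrices $\mathbf f\mathbf f^\top$ against $(2\pi)^{-2}\widehat k(\xi)\dd\xi$. Hence $\|\mathsf M\|_{\rm HS}\le C\int|\widehat k(\xi)|(1+\|\xi\|)^4\dd\xi\le C\|k\|_{C^8}$.

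In case (b), split $k$ by a smooth cut-off at radius $1/\|\xi\|$. Bound the inner part directly and integrate the outer part by parts four times. This gives $|\widehat k(\xi)|\le CK\|\xi\|^{-2-\alpha_0}$, so $\mathsf M$ has operator norm at most $CK$ by \eqref{eq:spec}. At most $\mathcal N(\rho)$ rows of $\Delta$ are non-zero. Hence $\mathsf M$ has rank at most $\mathcal N(\rho)$, and the claim follows.

\step{Step 2. A bounded linear form.}
Let $Q(W)$ be the score at $\theta=0$ of the Gaussian family with covariance $\Sigma-\theta\Delta$:
\[
Q(W)=-\tfrac12\big(W^\top\Sigma^{-1}\Delta\Sigma^{-1}W-\operatorname{tr}\mathsf M\big).
\]
It is centered, and $\|Q(W)\|_6\le C\|\mathsf M\|_{\rm HS}$. For a function $F\in L^{3/2}$ of $(\eta(x))_{x\in\mathcal X}$, put $\mathcal L(F)=\sum_i\E[F\,Q(W_i)]$.

Let $F_i$ be obtained from $F$ by replacing $W_i$ with an independent copy. Then $\E[F_iQ(W_i)]=0$ and $\P\{F\ne F_i\}\le2\P(\mathcal A_i)$. By H\"older's inequality and Lemma~\ref{le:basic}(i),
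\begin{equation}\label{eq:L}
|\mathcal L(F)|\le\sum_i2\|F\|_{3/2}\|Q(W)\|_6\{2\P(\mathcal A_i)\}^{1/6}\le C\,\mathsf k\,\|F\|_{3/2}.
\end{equation}

\step{Step 3. Its value on one pair.}
Let $F=\ind\{\eta(x)\le z,\eta(x')\le z'\}$ and $X_i=\max\{Y_i(x)/z,Y_i(x')/z'\}$. Then $F=\prod_i\ind\{X_i\le\Gamma_i\}$ and $\E X_1=V$. Since $Q(W_i)$ is centered, the Slivnyak--Mecke formula gives
\[
\mathcal L(F)=-\sum_i\E\Big[Q(W_i)\ind\{\Gamma_i<X_i\}\prod_{j\ne i}\ind\{X_j\le\Gamma_j\}\Big]=-e^{-V}\E[X_1Q(W_1)] .
\]
The last expectation is the derivative of $V$ along the family $\Sigma-\theta\Delta$. This family keeps the variances fixed and replaces $a_e^2$ by $a_e^2+2\theta k(x'-x)$. Hence
\[
\mathcal L(F)=\frac{k(x'-x)}{a_e^2}\,\E[Fs_e].
\]
Both sides are continuous on $L^{3/2}$, so the identity extends to every $F\in L^{3/2}$ that depends only on $(\eta(x),\eta(x'))$. Take $F=s_e$, sum with the weights $w_e$, and apply \eqref{eq:L} to $S$.
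\end{proof}

\subsection{Estimates at a fixed scale}

Fix $g\in\mathcal G$, $n\ge1$, $x\in\bC$ and $t\in(0,1]$. For vectors of $\R^n$, $|\cdot|$ is the maximum norm. Put
\[
\mathsf U(z,u;a)=\frac{\max(z+au)-\max z}a,\qquad\mathsf F(z,u;a)=g\big(e^{-\max z},\mathsf U(z,u;a);a\big),
\]
and note that $|\mathsf U|\le|u|$. Let $\bar z=(\bar Z_i^t(x))_{i\le n}$. For $e=(x,x')$ with $x'\in\bC$, the variable $F_e=g(y_e,U_e;a_e)$ satisfies
\begin{equation}\label{eq:rep}
F_e^{(n)}=\mathsf F(\bar z+v_t\zeta,u;a),\qquad\zeta_i=\check W_i^t(x)/v_t,\quad u_i=u_{e,i},\quad a=a_e .
\end{equation}

\begin{lemma}\label{le:cross}
For $p\ge1$ and $(\zeta,u,a)$ as in \eqref{eq:rep},
\[
\E\big|\mathsf F(\bar z+v_t\zeta,u;a)-g_0(u_{i^t(x)})\big|^p\le Cn^C(t^H+a).
\]
The same bound holds for any $a\in(0,A]$ and any $(\zeta,u)$ that is independent of $\mathcal F_t$ and has standard Gaussian coordinates.
\end{lemma}

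\begin{proof}
Let $E=C(1+e^{-\bar z_1-v_t\zeta_1})^Ce^{C|u|}$ and $X=v_t|\zeta|+a|u|$. The coordinates of $\zeta$ and $u$ are Gaussian with bounded means and variances, and $e^{-\bar z_1}$ is $\Gamma_1$ times a lognormal variable. So each moment of $E$ is at most $Cn^C$.

The difference in the statement is always at most $2E$. If $|\bar z_i-\bar z_j|>2X$ for all $i<j$, then $\mathsf U=u_{i^t(x)}$ and the difference is at most $aE$. Each $\bar z_j$ contains the additive term $-\check W_j^1(o)$, which is a non-degenerate Gaussian variable independent of everything else involved. For $j\ge2$ it enters neither $E$ nor $X$. Integrating it out gives, for $i<j$,
\[
\E\big[E^p\,\ind\{|\bar z_i-\bar z_j|\le2X\}\big]\le C\,\E[E^pX]\le Cn^C(t^H+a).
\]
It remains to sum over $i<j$.
\end{proof}

By \eqref{eq:K} and \eqref{eq:D}, we can fix $L_0\ge1$ such that $a_e\le v_t$ and $\Var(\check u^{\,t}_{e,i})\ge1/2$ whenever $L_0d_e\le t$. Let $\mathbb T$ be the set of powers of two in $[L_0\rho,1]$.

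\begin{lemma}\label{le:exp}
Let $\kappa$ be a kernel of order $m$ and let $\epsilon=H/(4m+8)$. For $x\in\bC_\rho$ and $L_0\rho\le t\le1$, the variable $\bar F^{(n)}(x)=\int\kappa(\|h\|)F^{(n)}_{(x,x+\rho h)}\dd h-\E[g_0(G)]$ satisfies
\[
\big\|\E[\bar F^{(n)}(x)\mid\mathcal F_t]\big\|_4\le Cn^C\big\{(\rho/t)^{(m+1)H}t^\epsilon+(\rho/t)^{2-\alpha_0}\big\}.
\]
\end{lemma}

\begin{proof}
We use three steps.

\step{Step 1. Freezing the coarse fields.}
Let $e=(x,x+h)$ with $\|h\|\le\rho$. Put $b=a_e/v_t\in(0,1]$ and $\varsigma=\Var(\check u^{\,t}_{e,1})\in[1/2,1]$. Given $\mathcal F_t$, the vectors $(\zeta_i,u_i)$ of \eqref{eq:rep} are independent and Gaussian, with mean $(0,D_i(h))$ and covariance matrix
\[
\begin{pmatrix}1&-b\varsigma/2\\-b\varsigma/2&\varsigma\end{pmatrix}.
\]
Its determinant is at least $3/8$. Let $\Psi(b,D,\varsigma)$ be the expectation of $\mathsf F(\bar z+v_t\zeta,u;bv_t)$ under this law, with $\bar z$ fixed. Differentiating the Gaussian density shows that the first and second derivatives of $\Psi$ in $(D,\varsigma)$ are bounded by $Cn^C(1+e^{-\bar z_1})^Ce^{C|D|}$.

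The numbers $b$ and $\varsigma$ are the same for $h$ and $-h$. In a Taylor expansion at $(D,\varsigma)=(0,1)$, the terms linear in $D$ therefore enter only through $D(h)+D(-h)$. Also $1-\varsigma=\Var D_1(h)$. Writing $\Psi(b)=\Psi(b,0,1)$, we obtain from \eqref{eq:D}
\begin{equation}\label{eq:freeze}
\big\|\Psi(b,D(h),\varsigma)+\Psi(b,D(-h),\varsigma)-2\Psi(b)\big\|_4\le Cn^C(\rho/t)^{2-\alpha_0}.
\end{equation}

\step{Step 2. The function $\Psi$ is smooth up to $b=0$.}
For $r\in\R$, let $z'=z+a(u-r)^+$, with the positive part taken coordinatewise. Then
\[
\mathsf U(z,u;a)\le r\iff\max_j\{z_j+a(u_j-r)\}\le\max z\iff\max z'=\max z .
\]
For almost every $z$, the vector $z'$ has a unique largest coordinate $i$. Since $z'\ge z$, the last condition is then equivalent to $u_i\le r$. Thus the event $\{\mathsf U\le r\}$, as a set of values of $z$, is a translate of a set that does not depend on $a$.

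Let $q_b(\zeta,u)$ be the Gaussian density for $D=0$ and $\varsigma=1$. Let $y(\zeta)=\exp\{-\max(\bar z+v_t\zeta)\}$, and let $i(\zeta)$ be the maximizing index. We insert
\[
g(y,\mathsf U;a)=g(y,|u|;a)-\int_{-|u|}^{|u|}\partial_ug(y,r;a)\,\ind\{\mathsf U\le r\}\dd r
\]
in the definition of $\Psi$, and translate $\zeta$ by $b(u-r)^+$ in the second term. This gives
\begin{align*}
\Psi(b)={}&\iint g(y(\zeta),|u|;bv_t)\,q_b(\zeta,u)\dd\zeta\dd u\\
&-\iint\int_{-|u|}^{|u|}\partial_ug(y(\zeta),r;bv_t)\,\ind\{u_{i(\zeta)}\le r\}\,q_b\big(\zeta-b(u-r)^+,u\big)\dd r\dd\zeta\dd u .
\end{align*}
Now $b$ appears only in smooth factors. With $\zeta'=\zeta-b(u-r)^+$, each derivative in $b$ of $\log q_b(\zeta',u)$ is bounded by $Cn(1+|\zeta'|+|u|)^2$. Also $y(\zeta)\le e^{-\bar z_1-v_t\zeta_1'}$. Differentiating under the integral and returning to the variable $\zeta'$, we find that $\Psi$ is smooth on $[0,1]$ and that, for each $j$,
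\begin{equation}\label{eq:smooth}
\sup_{0\le b\le1}|\Psi^{(j)}(b)|\le C_jn^{C_j}(1+e^{-\bar z_1})^{C_j}.
\end{equation}
At $b=0$ the vectors $\zeta$ and $u$ are independent, so the formula gives $\Psi(0)=\E[g_0(G)]$.

\step{Step 3. Cancellation.}
Let $\Psi_0=\Psi-\E[g_0(G)]$. By the second part of Lemma~\ref{le:cross}, $\sup_b\|\Psi_0(b)\|_4\le Cn^Ct^{H/4}$. We use the Landau--Kolmogorov inequality on $[0,1]$,
\[
\sup|f^{(j)}|\le C_j(\sup|f|)^{1/(j+1)}\big(\sup|f|+\sup|f^{(j+1)}|\big)^{j/(j+1)},
\]
with $j=m+1$ and $f(b)=\E[X\Psi_0(b)]$, where $\|X\|_{4/3}\le1$. Together with \eqref{eq:smooth}, it gives $\sup_b\|\Psi^{(m+1)}(b)\|_4\le Cn^Ct^\epsilon$.

For the pair $(x,x+\rho h)$ we have $b=b_0\|h\|^H$, where $b_0=\sigma_0\rho^H/v_t\le C(\rho/t)^H$. Expand $\Psi_0$ at $0$ to order $m$. The constant term is zero, and \eqref{eq:kernel} removes the terms of degree $1$ to $m$. Hence
\[
\Big\|\int\kappa(\|h\|)\Psi_0(b_0\|h\|^H)\dd h\Big\|_4\le Cn^Cb_0^{m+1}t^\epsilon .
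\]
Combining this with \eqref{eq:freeze} proves the lemma.
\end{proof}

\subsection{Summation over scales}

\begin{lemma}\label{le:sum}
Let $p\in\{2,4\}$ and $L_0\rho\le1$. Let $(\Xi(x))_{x\in\bC_\rho}$ be a measurable random field. Suppose that, for each $t\in\mathbb T$, $\Xi(x)$ is a function of $\mathcal F_t$ and of the noises on $\{(z,r):r\le t,\ \|z-x\|\le t+\rho\}$. Then
\[
\Big\|\int_{\bC_\rho}\Xi(x)\dd x\Big\|_p\le C\rho\sup_x\|\Xi(x)\|_p+C\sum_{t\in\mathbb T}t\,\sup_x\big\|\E[\Xi(x)\mid\mathcal F_t]\big\|_p .
\]
\end{lemma}

The assumption holds for every field to which we have applied the lemma, since $\psi$ is supported in the unit disc and only pairs of length at most $\rho$ are used.

\begin{proof}
Put $\Xi_t=\E[\Xi\mid\mathcal F_t]$ and $t_0=\min\mathbb T<2L_0\rho$. Then
\[
\Xi=\Xi_1+\sum_{t\in\mathbb T,\ t>t_0}(\Xi_{t/2}-\Xi_t)+(\Xi-\Xi_{t_0}).
\]
The integral of $\Xi_1$ is bounded by the triangle inequality. Let $\Delta_t$ be one of the differences, with $t=t_0$ for the last one. Cut $\bC_\rho$ along a grid of mesh $5t$, and split the $O(t^{-2})$ cells into four classes of cells that do not touch. Within a class, the integrals $\int_Q\Delta_t$ are centered and independent given $\mathcal F_t$. The Marcinkiewicz--Zygmund inequality, applied conditionally, gives
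\[
\Big\|\int_{\bC_\rho}\Delta_t\Big\|_p\le C\Big(\sum_Q\Big\|\int_Q\Delta_t\Big\|_p^2\Big)^{1/2}\le Ct\sup_x\|\Delta_t(x)\|_p .
\]
Summing over $t$ completes the proof.
\end{proof}

\end{document}
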